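# Tight Worst-Case Bounds on Local Scheduling in Fixed-Route Quantum Networks with One-Slot Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quantum network model of Vasantam and Towsley, in which links generate Bell pairs independently at random, the pairs last one time-slot, and each type of request has a fixed route. Their Max-Weight policy is throughput optimal, but it must collect the state of every link before the pairs decohere. We determine how much capacity can be lost when this information travels only $r$ hops per slot. For networks with at most $K$ links and routes of at most $h$ links, the worst-case fraction lost is $\Theta(\min\{1,(h/r)\log(K/r)\})$ whenever $3\le h\le r\le\kappa K$, where $\kappa$ is an absolute constant. Next, if each route has all its links up with probability $\theta$, a scheduler that ignores link states supports a fraction $\theta$ of the capacity region. We construct networks, with degrees and route lengths bounded in terms of $\theta$ and $\epsilon$, in which exceeding $\theta+\epsilon$ requires $r=\Omega(\log K)$. Finally, with sufficiently long routes, the fraction supported locally can be arbitrarily small even when all links have the same prescribed success probability $p<1$. These impossibility results are unconditional. They hold for schedulers that know the topology and the entire past, and that coordinate through any non-signaling resource, including pre-shared entanglement.

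## 1 Introduction

Key distribution, sensing and distributed quantum computing all need a network that delivers entanglement to groups of users. Such a network generates Bell pairs on its links and joins them by measurements at its switches. Generation often fails and memories are short-lived, so the switches must choose their measurements soon after learning which links have succeeded.

Vasantam and Towsley [1] studied this problem for fixed routes and Bell pairs that last one time-slot. They proved that a centralized Max-Weight policy stabilizes all feasible arrival rates. They also simulated a policy that ignores link states, and found it unstable at rates that Max-Weight supports. Their scheduler, however, must hear from every link and reply to every switch within the lifetime of a Bell pair. In a large network there may be time to communicate over only a few hops.

How many hops are needed to come close to Max-Weight? If fewer are available, can the switches at least do better than a policy that ignores link states? There are reasons for optimism, since the topology is known, the links are independent, and the switches may coordinate in advance. We answer both questions in the worst case over networks. A logarithmic number of hops is necessary, and below that number link-state information can be essentially worthless.

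**Related work:** Max-Weight scheduling with random connectivity goes back to Tassiulas and Ephremides; see [2]. Recent work on capacity and efficient scheduling, such as [3, 4], treats a single quantum switch, which sees all its links. Pant et al. [5] pointed out that global link-state knowledge requires coherence times that grow with the network, and proposed a local routing rule. Local and centralized schedulers are compared by simulation in [6, 7]. We know of no earlier bound in the model of [1] that applies to every local scheduler.

In distributed computing, $(1-\epsilon)$-approximate packing in expectation takes $\Theta(\epsilon^{-1}\log K)$ rounds on inputs of size $K$ [8, 9]. Logarithmic lower bounds are also known when the input is a subgraph of a known graph [10], and for non-signaling algorithms [11, 12]. All of these lower bounds use adversarial inputs. They do not apply here, where the only unknown input is a vector of independent coin tosses. Indeed, Censor-Hillel, Dudeja and Giakkoupis [13] show that independent failures in a known graph allow several worst-case lower bounds to be overcome.

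For random inputs, the overlap gap method shows that local algorithms lose a factor of two for independent sets in sparse random graphs of large degree [14, 15, 16]. It has also been applied to shallow quantum circuits [17]. These arguments use concentration of the algorithm's output, which can fail when the processors share entanglement, and shared entanglement does help in some scheduling problems [18]. Our Theorem 1 gives the optimal factor $1/\theta$ for independent sets among randomly available vertices of a known graph, and it covers all non-signaling algorithms.

The proof adapts Wein's interpolation argument [16]. The observation that non-signaling outputs can be coupled to change slowly is due to Fleming and Yoshida [11]. Our additional step is to make each coupling reversible, so that a forward–backward martingale decomposition [19, 20] can replace concentration.

**Our Contributions:** All results concern fixed routes, independent links and one-slot memory.

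- We show that the fraction $\theta$ guaranteed without link-state information cannot be improved in general with $o(\log K)$ hops of information, even with bounded degrees and bounded two-user routes (Theorem 2).
- For every common link probability $p<1$, we construct networks with routes of $O_p(\epsilon^{-2}\log^4(1/\epsilon))$ links in which $o(\log K)$ hops give at most a fraction $\epsilon$ of capacity (Theorem 3).
- For $3\le h\le r\le\kappa K$, we determine the worst-case loss up to absolute constants (Theorems 4 and 5, Corollary 1). The hard networks have degree at most five and link probabilities in $\{1/2,1\}$. The matching policy uses standard random clustering.

Section 2 describes the model, and Section 3 defines local policies. Section 4 contains the main results. Section 5 revisits the numerical example of [1], and Section 6 concludes. Theorem 1 is proved in the Appendix.

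## 2 System Model

A network is a connected simple graph with link set $L$. Its nodes are switches and users, and each user has a single link, which leads to a switch. In slot $n$, link $j$ is *up* with probability $p_j\in(0,1]$, independently of the other links and of the past. The vector of link states is $\mathbf T(n)\in\{0,1\}^L$. Unused Bell pairs are lost at the end of the slot.

There are $M$ types of requests, with distinct routes. The route $L_i$ of type $i$ is a tree whose leaves are the users to be entangled. For two users it is a path. All its links are up with probability
$$\theta_i=\prod_{j\in L_i}p_j .$$
The arrival vectors $\mathbf A(n)$ are i.i.d. and independent of the link states and the past. They have mean $\boldsymbol\lambda$ and finite second moments.

In [1], a central scheduler selects link-disjoint types. We describe the same decision switch by switch. Switch $v$ chooses a collection $Y_v(n)$ of disjoint groups of its incident links, and attempts a joint measurement on each group. Type $i$ is *completed* if all its links are up and every switch on its route has chosen the group formed by its incident links in $L_i$. Let $C(n)$ be the set of completed types.

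Completed types are link-disjoint. If two of them shared a link, they would use the same group at each switch of that link, and by connectivity their routes would coincide. Conversely, any link-disjoint types whose links are all up can be completed together.

If $i\in C(n)$ and its queue is nonempty, one request departs with probability $q_i\in(0,1]$, independently of everything else. Writing $\mathbf D(n)$ for the departures, the queues start empty and evolve as
$$\mathbf Q(n+1)=\mathbf Q(n)-\mathbf D(n)+\mathbf A(n).$$
A policy is *stable* if the time averages of $\mathbb E\sum_iQ_i(n)$ are bounded.

## 3 Notation and Preliminary Results

Let $\mathcal M(\mathbf a)$ be the set of indicator vectors of link-disjoint sets of types whose links are all up in state $\mathbf a$. We call these vectors matchings. The capacity region is
$$\Lambda^*=\Big\{(q_ix_i)_i:\ \mathbf x\in\sum_{\mathbf a}\mathbb P(\mathbf T=\mathbf a)\operatorname{conv}\mathcal M(\mathbf a)\Big\}.$$
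Expected departures always lie in $\Lambda^*$, so no policy is stable outside it. Max-Weight chooses $\boldsymbol\pi\in\mathcal M(\mathbf T(n))$ to maximize $\sum_i\pi_iq_iQ_i(n)$. We write
$$W(\mathbf Q)=\mathbb E\max_{\boldsymbol\pi\in\mathcal M(\mathbf T)}\sum_i\pi_iq_iQ_i,\qquad \nu=\mathbb E\max_{\boldsymbol\pi\in\mathcal M(\mathbf T)}\sum_i\pi_i ,$$
where the expectations are over $\mathbf T$.

**Definition 1 (Radius).** A policy has *radius* $r$ if the following holds for every slot $n$ and every set $U$ of switches. The conditional law of $(Y_v(n))_{v\in U}$ given $\mathbf T(n)$ depends only on the states of links with an endpoint within distance $r$ of $U$.

This is the non-signaling condition of [21]. It holds whenever news of the current link states travels at most $r$ hops before the switches act. The switches may have unlimited computing power, know the whole past including all queue sizes, exchange classical or quantum messages, and coordinate using any state shared before the slot. Requests must still be served along their routes.

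**Definition 2 (Efficiency).** The *efficiency* $\gamma_r$ of a network is the supremum of the $\gamma\in[0,1]$ such that, for every arrival process with mean in $\gamma\Lambda^*$, some policy of radius $r$ is stable.

We will use two policies.

**Definition 3 (Blind Max-Weight).** Without looking at $\mathbf T(n)$, select link-disjoint types that maximize the sum of $q_i\theta_iQ_i(n)$.

**Definition 4 (Clustered Max-Weight).** Fix a maximal set of nodes, called centers, whose pairwise distances exceed $r/4$. Before each slot, draw a shared $\rho$ uniformly from $[r/4,r/2]$ and, independently, a uniform ordering of the centers. Each node joins the cluster of the first center within distance $\rho$. Each cluster applies Max-Weight, with fixed tie-breaking, to the types whose routes lie inside it.

This partition is that of Calinescu, Karloff and Rabani [22]. Two nodes of a cluster are within distance $r$, so the policy has radius $r$. Blind Max-Weight has radius $0$.

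**Lemma 1.**

(a) If a policy of radius $r$ always satisfies $\mathbb E[\sum_{i\in C(n)}q_iQ_i(n)\mid\mathbf Q(n)]\ge\gamma W(\mathbf Q(n))$, then $\gamma_r\ge\gamma$.

(b) If all $q_i=1$ and every policy of radius $r$ has $\mathbb E|C(n)|\le\nu'$ in every slot, then $\gamma_r\le\nu'/\nu$.

*Proof.* (a) Let $\boldsymbol\lambda\in\gamma'\Lambda^*$ with $\gamma'<\gamma$. Then $\boldsymbol\lambda\cdot\mathbf Q\le\gamma'W(\mathbf Q)$, so
$$\mathbb E\big[\|\mathbf Q(n+1)\|^2-\|\mathbf Q(n)\|^2\mid\mathbf Q(n)\big]\le\mathbb E\|\mathbf A(n)\|^2+M-2(\gamma-\gamma')W(\mathbf Q(n)).$$
Since $W(\mathbf Q)\ge\max_iq_i\theta_iQ_i$, taking expectations and summing over $n$ proves stability.

(b) Let $\boldsymbol\lambda^*\in\Lambda^*$ be the mean of a maximum-cardinality matching in $\mathcal M(\mathbf T)$. Its coordinates sum to $\nu$. At rates $\gamma\boldsymbol\lambda^*$, the expected total queue size grows by at least $\gamma\nu-\nu'$ per slot. ∎

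**Remark 1.** The region $\Lambda_Q$ in [1] also imposes the per-link condition $\sum_{i:j\in L_i}\lambda_i/(q_i\theta_i)<1$. The stability proof in [1] does not use this condition, and Section 5 shows that it is not necessary for stability. We therefore work with $\Lambda^*$.

## 4 Main Results

We first construct an independent set problem in which local information is almost useless. We then embed it in networks, and finish with the matching policies. All networks that we construct have $q_i=1$.

Fix $0<\theta<\tau<1$, and put
$$d=\tau\ln\frac\tau\theta+(1-\tau)\ln\frac{1-\tau}{1-\theta},\qquad s=\lceil1/\theta\rceil,\qquad J=\lceil3d^{-1}\ln s\rceil .$$
Choose $\beta\in(0,1/4]$ with
$$\beta\ln(eJs/\beta)\le d/3. \tag{1}$$
Every sufficiently small $\beta$ qualifies. Let $\Delta=\lfloor2\beta^{-1}\ln(e/\beta)\rfloor+3$. For a large integer $N$, let $b=\lceil\beta N\rceil$.

Take a connected bipartite graph between $N$ *blocks* and $N$ *variables*, with degrees at most $\Delta$, such that
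$$\text{any $b$ blocks and any $b$ variables are joined by at least one edge.} \tag{2}$$
Such a graph exists. A union of $\Delta-2$ independent uniform perfect matchings violates (2) with probability at most
$$\binom Nb^2(1-b/N)^{b(\Delta-2)}\le\big[(e/\beta)^2e^{-\beta(\Delta-2)}\big]^b<1,$$
and adding a Hamilton cycle makes it connected.

Let $\Sigma=\{0,\dots,s-1\}$. An *item* is a block $c$ together with an assignment of values in $\Sigma$ to the variables adjacent to $c$. Let $I_c$ be the set of items of block $c$, and let $I=\bigcup_cI_c$. The graph $H_N$ on $I$ joins two items if they give different values to a common variable, as in [23]. It is connected, its degrees are bounded independently of $N$, and each $I_c$ is a clique.

Each item $u$ is *available*, written $\xi_u=1$, independently with probability $\theta$. Write $\xi_c=(\xi_u)_{u\in I_c}$, and write $\xi_{-c}$ for the remaining coordinates. Let $\alpha$ be the largest size of an independent set of available items.

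Now let $S$ be a random independent set of available items, jointly distributed with $\xi$ in any way. Call $S$ *shielded* if each block $c$ has a deterministic set $\Gamma_c$ of at most $N^{1/3}$ blocks such that
$$\xi_c\ \text{ is independent of }\ \big(\xi_{-c},\,(S\cap I_{c'})_{c'\notin\Gamma_c}\big). \tag{3}$$

**Theorem 1.** For all $N$ sufficiently large in terms of $\theta,\tau,\beta$:

(a) $\mathbb E\alpha\ge\big(1-\sqrt{\beta\ln(es/\beta)}\big)N$;

(b) every shielded $S$ has $\mathbb E|S|\le(\tau+3\beta)N$.

*Proof.* See Appendix A. ∎

The next lemma connects shielded sets to scheduling.

**Lemma 2.** Suppose each block $c$ is assigned a subgraph of a network, called its territory, and that the following hold.

1. The $\xi_u$ are functions of the states of pairwise disjoint sets of links. For $u\in I_c$, these links lie in the territory of $c$.
2. A rule extracts from each slot an independent set $S$ of available items. The set $S\cap I_c$ depends only on the link states and switch choices in the territory of $c$.
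3. Each territory is within distance $r$ of at most $N^{1/3}$ territories.

Then $S$ is shielded under every policy of radius $r$.

*Proof.* Let $\Gamma_c$ consist of the blocks whose territories are within distance $r$ of that of $c$. Let $F$ be the set of links that determine $\xi_c$, and let $U$ be the set of switches in territories of blocks outside $\Gamma_c$. By Definition 1, the law of $Y_U$ given $\mathbf T$ does not depend on $\mathbf T_F$. As the links are independent, $\mathbf T_F$ is independent of $(\mathbf T_{L\setminus F},Y_U)$. The right side of (3) is a function of this pair. ∎

For the first embedding, we represent conflicts by shared *resources*. Each block has one resource that all its items use. In addition, there is a resource for each variable $v$, each ordered pair $(c,c')$ of distinct blocks adjacent to $v$, and each of the $\lceil\log_2s\rceil$ bit positions. It is used by the items of $c$ whose value at $v$ has bit $0$ in that position, and by the items of $c'$ whose value has bit $1$ there.

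Two distinct items share a resource exactly when they are adjacent in $H_N$. The items of one block use at most
$$w=1+2\Delta^2\lceil\log_2s\rceil$$
resources in total.

For positive integers $\ell,m,k,g$ with $k\le m$, define a network $\mathcal N(\ell,m,k,g)$ as follows.

- Each resource becomes a *bundle* of $m$ links, each with its own two end switches.
- Each item $u$ gets a *stem*, a new path of $\ell$ links starting at a new user. We set $\xi_u=1$ when the whole stem is up.
- For each item $u$, and each choice of $k$ links from every bundle that $u$ uses, create $g$ types. Each follows the stem of $u$, traverses the chosen links in some order, and ends at a new user. Consecutive pieces are joined by new two-link paths, called *connectors*, which are private to the type.

Every route is a path of at most $\ell+3kw+2$ links. The territory of a block is the union of the routes created for its items. Degrees, territory sizes and the number of territories through a node are all bounded independently of $N$, and the number of links is $K=\Theta(N)$. Hence, for large $N$, condition 3 of Lemma 2 holds for $r\le\kappa\ln K$, with $\kappa>0$ independent of $N$.

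**Theorem 2.** For every $\theta\in(0,1)$ and $\epsilon>0$, there are $\kappa>0$ and networks with arbitrarily many links $K$ such that $\theta_i=\theta$ for all $i$ and
$$\gamma_r\le\theta+\epsilon\qquad\text{for all }r\le\kappa\ln K .$$
All requests have two users, and the degrees and route lengths are bounded in terms of $\theta$ and $\epsilon$.

*Proof.* Use $\mathcal N(1,1,1,1)$, with probability $\theta$ on the stems and probability $1$ on all other links. Types correspond to items, and matchings correspond to independent sets of available items. Thus $\nu=\mathbb E\alpha$. By Lemma 2, $S=C(n)$ is shielded. Theorem 1 and Lemma 1(b) give
$$\gamma_r\le\frac{\tau+3\beta}{1-\sqrt{\beta\ln(es/\beta)}}$$
for small $\beta$. Choose $\tau$ close to $\theta$, and then $\beta$ small enough. ∎

**Remark 2.** Theorem 2 remains true if only rates obeying the per-link condition of Remark 1 are counted. Use instead one resource for each edge of $H_N$, so that every link carries at most two types. In Lemma 1(b), choose the maximum matching uniformly at random. Shifting the values of the variables modulo $s$ preserves $H_N$, so $\boldsymbol\lambda^*$ is constant on each block. A block has at least $s^2$ items, so each link has load at most $2s^{-2}/\theta\le1$. Hence $\gamma\boldsymbol\lambda^*$ obeys the condition for every $\gamma<1$.

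If every link has probability $1$, Blind Max-Weight is throughput optimal. The next theorem shows that no positive guarantee survives at any smaller common probability.

**Theorem 3.** For every $p\in(0,1)$ and $\epsilon\in(0,1/2]$, there are $\kappa>0$ and networks with arbitrarily many links $K$, all of probability $p$, such that
$$\gamma_r\le\epsilon\qquad\text{for all }r\le\kappa\ln K .$$
All requests have two users, routes have $O_p(\epsilon^{-2}\ln^4(1/\epsilon))$ links, and degrees are bounded in terms of $p$ and $\epsilon$.

*Proof.* Let $\tau=\epsilon/10$. Let $\ell$ be the least integer with $p^\ell\le\tau^2$, and set $\theta=p^\ell$. Then
$$d\ge\tau\ln(\tau/\theta)-\tau\ge\tfrac12\tau\ln(1/\tau),\qquad \ln s=O_p(\ln(1/\tau)),\qquad J=O_p(1/\tau).$$
We can therefore take $\beta=\kappa_p\tau$, with $\kappa_p\in(0,1]$ depending only on $p$, so that
$$\beta\ln(eJs/\beta)\le\tfrac16\tau\ln(1/\tau)\le\min\{d/3,\,1/16\}.$$
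Theorem 1 gives $\mathbb E\alpha\ge3N/4$, and $\mathbb E|S|\le4\tau N$ for shielded $S$. Also, $w=O_p(\epsilon^{-2}\ln^3(1/\epsilon))$.

Use $\mathcal N(\ell,m,k,g)$ with $k=\lceil0.6pm\rceil$. Call a block *good* if every bundle used by its items has at least $k$, but fewer than $2k$, links up. By Hoeffding's inequality, a block fails to be good with probability at most $2we^{-0.08p^2m}$. Choose $m=O_p(\ln(1/\epsilon))$ so that this is at most $p\tau/2$. The routes then have the stated length.

Next choose $g$, independently of $N$, so that each block has the following property with probability at least $1-\tau$. For every item of the block and every choice of bundle links, at least one of the $g$ types has all its connectors up.

To bound $\nu$, select a maximum independent set of available items as a function of $\xi$. Keep the items whose blocks are good and have the connector property. These events are independent of $\xi$. The retained items use disjoint bundles, so one type for each of them can be completed simultaneously. Hence
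$$\nu\ge(1-2\tau)\,\mathbb E\alpha\ge N/2 .$$

Now take a policy of radius $r$. Let $S$ consist of the items that lie in good blocks and have a completed type. A bundle with fewer than $2k$ links up supports at most one completed type. Thus $S$ is independent, and $|S|$ is the number of completed types in good blocks. By Lemma 2, $S$ is shielded.

All types of a block use its common bundle, so any block has at most $m/k\le2/p$ completed types. It follows that
$$\mathbb E|C(n)|\le4\tau N+(p\tau/2)(2/p)N=5\tau N .$$
Lemma 1(b) gives $\gamma_r\le10\tau=\epsilon$. ∎

Our second embedding gives the dependence on the radius, and works for routes as short as three links. It replaces vertices by long paths, a standard device for independent sets. Similar subdivisions are used for distributed lower bounds; see [9].

**Theorem 4.** There is an absolute constant $\kappa>0$ with the following property. Whenever $3\le h\le r\le\kappa K$, some network with at most $K$ links has
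$$1-\gamma_r\ge\kappa\min\Big\{1,\ \frac hr\ln\frac Kr\Big\}.$$
It has maximum degree at most five, two-user routes of exactly $h$ links, and link probabilities in $\{1/2,1\}$.

*Proof.* Take $\theta=1/2$ and $\tau=0.6$. Fix $\beta$ so that Theorem 1 gives $\mathbb E\alpha\ge0.9N$, and $\mathbb E|S|\le0.7N$ for shielded $S$. Then $|I|\le2^\Delta N$, and the degrees of $H_N$ are at most the absolute constant $f=\Delta^22^\Delta$.

Let $m\ge1$ be an integer. For each item $u$, build a *line* with switches $v_0,\dots,v_{2mf+1}$, each with its own user. Join $v_j$ to $v_{j+1}$ by a path of $h-2$ links, called segment $j$. For $0\le j\le2mf$, type $(u,j)$ connects the users of $v_j$ and $v_{j+1}$ through segment $j$. The user link at $v_0$ has probability $1/2$, and its state is $\xi_u$. All other links have probability $1$.

Call segments $2m,4m,\dots,2mf$ the *ports* of the line. For each edge $uu'$ of $H_N$, identify an unused port of line $u$ with an unused port of line $u'$. This identifies their links and switches, but not their users. The resulting graph is connected and has maximum degree at most five. Two types share a link exactly when they are consecutive on a line or occupy identified ports.

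A matching contains at most $mf+1$ types of a line, with equality only when it contains all the even types. Given a matching, let $S$ be the set of items for which equality holds. Ports have even indices and type $(u,0)$ uses the random link, so $S$ is an independent set of available items. The matching has size at most $mf|I|+|S|$.

Conversely, given any independent set of available items, we can use the even types on its lines and the odd types on all other lines. Therefore
$$\nu=mf|I|+\mathbb E\alpha. \tag{4}$$

Let the territory of a block be the union of its lines. Distinct ports of a line are separated along it by at least $(2m-1)(h-2)\ge mh/3$ links, and a path can change lines only at a port. So if two lines are within distance $r$, their items are within distance $1+3r/(mh)$ in $H_N$. Each territory is thus within distance $r$ of at most
$$2^\Delta(f+1)^{1+3r/(mh)}$$
territories. There is an absolute constant $a\ge3$ such that, if $N\ge a$ and $m\ge ar/(h\ln N)$, this number is at most $N^{1/3}$ and Theorem 1 applies.

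Under these conditions, Lemma 2 shows that the set $S$ extracted from $C(n)$ is shielded. Hence $\mathbb E|C(n)|\le mf|I|+0.7N$. By (4) and Lemma 1(b),
$$1-\gamma_r\ge\frac{0.2N}{\nu}\ge\frac{0.2}{(f2^\Delta+1)\,m}. \tag{5}$$

Choose $N=\lceil\sqrt{K/r}\rceil$ and $m=\lceil ar/(h\ln N)\rceil$. For small $\kappa$ we have $N\ge a$. Since $h\le r$, we also have $mh\le(a+1)r$. The number of links is $O(Nmh)=O(\sqrt{Kr})$, which is at most $K$ for small $\kappa$. Finally,
$$\frac1m\ge\frac12\min\Big\{1,\ \frac{h}{2ar}\ln\frac Kr\Big\}.$$
Substituting in (5) and decreasing $\kappa$ if necessary completes the proof. ∎

We now show that the policies of Section 3 match Theorems 2 and 4.

**Theorem 5.** Consider any network with at most $K$ links whose routes have at most $h$ links.

(a) Blind Max-Weight gives $\gamma_0\ge\min_i\theta_i$.

(b) For $8\le r\le K$, Clustered Max-Weight gives $\gamma_r\ge1-\dfrac{4h}r\Big(1+\ln\dfrac{16K}r\Big)$.

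*Proof.* (a) Given $\mathbf Q$, the expected completed weight is at least
$$\max_{\boldsymbol\pi\in\mathcal M(\mathbf 1)}\sum_i\pi_iq_i\theta_iQ_i\ge(\min_i\theta_i)\,W(\mathbf Q).$$
Apply Lemma 1(a).

(b) There are at most $16K/r$ centers. This is clear if there is only one. Otherwise each center starts a path of $\lfloor r/8\rfloor\ge r/16$ links, and these paths are disjoint.

Fix a route, and number the centers by their distances $d_1\le d_2\le\cdots$ from it. Let $j$ be the first center in the random ordering with $d_j\le\rho$. Then $j$ precedes centers $1,\dots,j-1$. If $\rho\ge d_j+h$, the whole route joins the cluster of $j$. So the route is split with probability at most
$$\sum_j\frac1j\,\mathbb P(d_j\le\rho<d_j+h)\le\frac{4h}r\Big(1+\ln\frac{16K}r\Big)=:\delta .$$
The policy obtains at least the weight of the unsplit routes of a global Max-Weight matching. The partition is independent of that matching, so the expected completed weight is at least $(1-\delta)W(\mathbf Q)$. Apply Lemma 1(a). ∎

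**Corollary 1.** There is an absolute constant $\kappa>0$ such that, for $3\le h\le r\le\kappa K$, the supremum of $1-\gamma_r$ over networks with at most $K$ links and routes of at most $h$ links is
$$\Theta\Big(\min\Big\{1,\ \frac hr\ln\frac Kr\Big\}\Big),$$
with absolute implied constants.

*Proof.* Combine Theorems 4 and 5(b), taking $\kappa\le1/e$. For $r<8$ the minimum is at least $3/8$, so the upper bound is trivial. ∎

In particular, for small $\epsilon$, large $K$ and $3\le h\le\epsilon\sqrt K$, the radius needed to guarantee a fraction $1-\epsilon$ of capacity is $\Theta(h\epsilon^{-1}\log K)$. The restriction $h\ge3$ is necessary. When $h=2$, types at different switches share no link, so Max-Weight has radius $0$.

## 5 Numerical Results

Our constructions are asymptotic and have large constants, so we have not simulated them. Instead we calculate the value of link-state information in the seven-link example of [1].

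That example has two types, whose routes share one link of probability $0.6$. Its parameters give $\theta_1=0.3024$, $\theta_2=0.3888$ and $\mathbf q=(0.75,0.8)$. The region $\Lambda^*$ consists of the nonnegative rates with
$$\frac{\lambda_1}{q_1}\le\theta_1,\qquad\frac{\lambda_2}{q_2}\le\theta_2,\qquad\frac{\lambda_1}{q_1}+\frac{\lambda_2}{q_2}\le\theta_1+\theta_2-\frac{\theta_1\theta_2}{0.6}\approx0.4952 .$$
A policy that ignores link states must commit to at most one type in each slot. It can be stable only if
$$\frac{\lambda_1}{q_1\theta_1}+\frac{\lambda_2}{q_2\theta_2}\le1. \tag{6}$$
The two rate vectors simulated in [1] give the following values.

| $\boldsymbol\lambda$ | Least $\gamma$ with $\boldsymbol\lambda\in\gamma\Lambda^*$ | Left side of (6) |
|---|---|---|
| $(0.095,\ 0.165)$ | $0.672$ | $0.949$ |
| $(0.105,\ 0.175)$ | $0.724$ | $1.026$ |

At the second vector, Max-Weight is stable and every policy that ignores link states is unstable. This explains the instability of Policy 2 observed in [1]. The left side of (6) is also the per-link load of the shared link, which confirms Remark 1.

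In this direction, link-state information is worth a factor of about $1.42$. In the networks of Theorem 2 it is worth a factor arbitrarily close to $1/\theta$, and almost none of that gain is available locally.

## 6 Conclusions

For fixed routes and one-slot memory, we determined the order of the worst-case capacity loss caused by a limited communication radius. We also showed that, at sublogarithmic radius, the best general guarantee in terms of route availability is the one obtained by ignoring link states. Thus no local policy can match the stability theorem of [1] on all networks, whatever its computing power or shared entanglement.

Our bounds concern communication, and do not settle the question in [1] about computational cost. The hard networks are built from expanding graphs, and geometrically constrained networks may behave better. We also do not know whether the route length in Theorem 3 is optimal.

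## Appendix A: Proof of Theorem 1

For an assignment $x\in\Sigma^N$ to all variables, let $I(x)$ be the set of items that agree with $x$. It is an independent set with one item in each block.

We use the following count in both parts. If $j\ge1$ is an integer and $U\subseteq I$ has at most $jN$ items, then
$$\#\{x:|I(x)\cap U|\ge b\}\le\binom{jN}{b}s^b\le(ejs/\beta)^b. \tag{7}$$
Indeed, any $b$ items of $I(x)\cap U$ lie in distinct blocks. By (2), they determine all but fewer than $b$ coordinates of $x$.

### A.1 The centralized optimum

We combine a second moment bound with concentration, as in [24]. Let $R$ count the $x$ for which all items of $I(x)$ are available. Then $\mathbb ER=(s\theta)^N\ge1$, and
$$\mathbb ER^2=\sum_{x,x'}\theta^{\,2N-|I(x)\cap I(x')|}.$$
Put $\omega=(es/\beta)^b$, so that $\omega\ge\theta^{-b}$. Pairs with fewer than $b$ common items contribute at most $\theta^{-b}(\mathbb ER)^2$. By (7), the other pairs contribute at most $s^N\omega\theta^N=\omega\,\mathbb ER$. Hence $\mathbb ER^2\le2\omega(\mathbb ER)^2$, and
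$$\mathbb P(\alpha=N)\ge\mathbb P(R>0)\ge\frac1{2\omega}.$$

Each block is a clique, so changing one of the $N$ independent vectors $\xi_c$ changes $\alpha$ by at most one. The bounded differences inequality gives $\mathbb P(\alpha=N)\le\exp(-2(N-\mathbb E\alpha)^2/N)$. Therefore, for large $N$,
$$N-\mathbb E\alpha\le\sqrt{(N/2)\ln(2\omega)}\le N\sqrt{\beta\ln(es/\beta)} .$$
This proves part (a).

### A.2 Resampling a shielded set

Let $S$ be shielded, let $B=N^{1/3}$, and let $\mu$ be the law of $X=(\xi,S)$. Write $\phi_c(X)$ for the right side of (3).

Define a Markov chain $X^t=(\xi^t,S^t)$ for $0\le t\le JN$. Draw $X^0$ from $\mu$. At step $t$, let $c(t)$ be the next block in a fixed cyclic order, and draw $X^t$ from $\mu$ conditioned on
$$\phi_{c(t)}(X^t)=\phi_{c(t)}(X^{t-1}).$$
The chain has three properties.

1. Each $X^t$ has law $\mu$, and each pair $(X^{t-1},X^t)$ is exchangeable.
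2. The sets $S^{t-1}$ and $S^t$ agree outside the blocks in $\Gamma_{c(t)}$.
3. By (3), step $t$ replaces $\xi_{c(t)}$ with fresh Bernoulli($\theta$) tosses, independent of the entire past. The rest of $\xi$ is unchanged.

We claim that
$$\mathbb E\max_{t\le JN}\big||S^t|-|S^0|\big|\le6B\sqrt{JN}. \tag{8}$$
Let $\sigma_t$ be the $\mu$-mean of $|S|$ given the common value of $\phi_{c(t)}$ at times $t-1$ and $t$. It is a function of $X^{t-1}$, and also a function of $X^t$. Given $\phi_{c(t)}$, the size $|S|$ lies in an interval of length $B$, because $S$ has at most one item per block. So both $|S^{t-1}|$ and $|S^t|$ are within $B$ of $\sigma_t$. Define
$$\Phi_t=\sum_{j=1}^{t}\big(|S^j|-\sigma_j\big),\qquad\Psi_t=\sum_{j=t+1}^{JN}\big(|S^{j-1}|-\sigma_j\big).$$

The process $\Phi_t$ is a martingale. By the Markov property and exchangeability,
$$\mathbb E\big[|S^{t-1}|\ \big|\ X^t,\dots,X^{JN}\big]=\sigma_t ,$$
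so $\Psi_t$ is a martingale as $t$ decreases from $JN$. Both martingales start at zero and have increments bounded by $B$. Doob's $L^2$ inequality bounds each of $\mathbb E\max_t|\Phi_t|$ and $\mathbb E\max_t|\Psi_t|$ by $2B\sqrt{JN}$. Since
$$|S^t|-|S^0|=\Phi_t-\Psi_0+\Psi_t ,$$
inequality (8) follows.

### A.3 A slowly changing set cannot remain large

Consider deterministic sequences $(t_j,z_j)_{j=0}^J$ with $t_0=0$, $1\le t_j-t_{j-1}\le N$ and $z_j\in\Sigma^N$. Put $U_j=\bigcup_{i<j}I(z_i)$. Call a sequence *admissible* if, for every $j\ge1$,

- $|I(z_j)\cap U_j|\ge b$, and
- either $t_j=t_{j-1}+N$ or $|I(z_j)\cap U_j|\le2b$.

By (7), (1) and the choice of $J$, the number of admissible sequences is at most
$$s^N\big[N(eJs/\beta)^b\big]^J\le\exp\big(\tfrac23dJN+O(\ln N)\big). \tag{9}$$

Fix an admissible sequence. Let $F_j=I(z_j)$ if $t_j=t_{j-1}+N$, and let $F_j=I(z_j)\setminus U_j$ otherwise. Call the sequence *heavy* if
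$$\sum_{j=1}^J\sum_{u\in F_j}\xi_u^{t_j}\ge\tau JN .$$
The terms of this sum are distinct tosses. To see this, suppose $u\in F_i\cap F_j$ with $i<j$. Then $u\in U_j$, which forces $t_j=t_{j-1}+N$. So the block of $u$ was resampled at some step in $(t_i,t_j]$.

The sum therefore has at most $JN$ independent Bernoulli($\theta$) terms. By the Chernoff bound, the sequence is heavy with probability at most $e^{-dJN}$. Together with (9), this gives
$$\mathbb P(\text{some admissible sequence is heavy})\le\exp\big(-\tfrac13dJN+O(\ln N)\big). \tag{10}$$

We now extract an admissible sequence from every trajectory of the chain. Let $x^t$ give each variable the value assigned to it by the items of $S^t$, or $0$ if none assigns it a value. This is well defined because $S^t$ is independent, and $S^t\subseteq I(x^t)$. By property 2, one step changes at most $B\Delta$ coordinates of $x^t$. It therefore changes $I(x^t)$ in at most $B\Delta^2$ blocks. Take $N$ large enough that $B\Delta^2\le b$ and $2b<N$.

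Set $t_0=0$ and $z_0=x^0$. Given the earlier terms, let $t_j$ be the first $t\in(t_{j-1},t_{j-1}+N]$ with $|I(x^t)\cap U_j|\le2b$. If there is none, let $t_j=t_{j-1}+N$. Set $z_j=x^{t_j}$.

At time $t_{j-1}$ the intersection with $U_j$ has size $N$, so at time $t_j-1$ its size exceeds $2b$. One step reduces it by at most $b$. Hence $|I(z_j)\cap U_j|\ge b$, and the sequence is admissible.

For this sequence,
$$\sum_{u\in F_j}\xi_u^{t_j}\ge|S^{t_j}\cap F_j|\ge|S^{t_j}|-2b .$$
So if $|S^t|\ge\tau N+2b$ for all $t\le JN$, the sequence is heavy. By (10) this has probability $o(1)$. Since $|S^t|\le N$ always,
$$\mathbb E\min_{t\le JN}|S^t|\le\tau N+2b+o(N).$$
Combining this with (8) yields
$$\mathbb E|S|=\mathbb E|S^0|\le\tau N+2b+o(N)+6\sqrt J\,N^{5/6}\le(\tau+3\beta)N$$
for large $N$. The error terms depend only on $\theta,\tau,\beta$ and $N$, and not on $S$. This proves part (b). ∎
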